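\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rg}{\mathcal R\!g}

\begin{document}
\title{A Note on Cooling and Almost Linear Regret\\ for Soft-max Policy Gradients in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton \cite{W20} proved a logarithmic regret bound for the soft-max o.d.e. He suggested that the state-dependent learning rate $\alpha\sim1/(1-\log p_a)$ should give the stochastic algorithm regret $(\log T)^2$, and that slower cooling should give $(\log T)^{1+\epsilon}$. Cooling does work for SAMBA \cite{DW20}, and soft-max has logarithmic regret with a small constant rate \cite{B25,JO26}.

We show that for soft-max the suggestion fails. On every Bernoulli bandit with at least four arms and distinct means in $(0,1)$, the rate $\beta/(1-\log p_a)$ has expected regret $T/(\log T)^{\Theta(1)}$. This holds for all small $\beta$, and for all $\beta$ if the baseline stays away from $0$ and $1$. Under the same conditions, any slowly vanishing rate $\beta h(p_a)$ has regret $T\exp(-\Theta(\int_{1/T}^1h(p)\,dp/p))=T^{1-o(1)}$, and it converges almost surely to the best arm if and only if this integral diverges. When it does converge, almost every path has logarithmic regret. The loss comes from rare paths on which three suboptimal arms raise their weights together by moving around a loop.
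\end{abstract}

\noindent\hrulefill

\noindent\textbf{Multi-arm bandits.}
The arms $1,\dots,N$ give independent Bernoulli rewards with means
\[
1>r_1>r_2>\dots>r_N>0,\qquad \delta:=\min_{a<N}(r_a-r_{a+1}).
\]
At time $t=0,1,\dots$ an arm $A_t$ is drawn from a distribution $p(t)$, and its reward $R_t$ is observed. Write $\bar r=\sum_ap_ar_a$. The instantaneous regret and the expected regret are
\[
rg(t)=r_1-\bar r(t),\qquad \Rg(T)=\E\sum_{t<T}rg(t).
\]

\noindent\textbf{Soft-max with cooling.}
Let $p_a=e^{w_a}/\sum_be^{w_b}$. Starting from $w(0)=0$, each weight is updated by
\begin{equation}\label{update}
w_a\leftarrow w_a+\beta h(p_a)\,(R_t-B_t)(I_{aA_t}-p_a).
\end{equation}
Here $\beta>0$, $I_{aA}$ is the indicator of $a=A$, and the baseline $B_t\in[0,1]$ is any function of the earlier arms and rewards.

Throughout, $h:(0,1]\to(0,1]$ is a \emph{cooling function}. This means that it is continuous and nondecreasing, that $h(1)=1$, and that
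\[
h(p)\to0\quad\text{and}\quad h(p/2)/h(p)\to1\qquad\text{as }p\to0.
\]
The choice proposed in \cite{W20} is $h(p)=1/(1-\log p)$. We apply the rate arm by arm, as the companion paper \cite{DW20} does. Put $g(z)=h(e^{-z})$ for $z\ge0$ and $g(z)=1$ for $z<0$, and define
\[
G(z)=\int_0^zg(s)\,ds,\qquad\text{so that}\qquad G(\log T)=\int_{1/T}^1\frac{h(p)}{p}\,dp.
\]
The function $G$ is increasing and concave, and $G(z)=o(z)$ as $z\to\infty$. For the choice in \cite{W20}, $G(z)=\log(1+z)$ when $z\ge0$.

\smallskip
\noindent\textbf{O.d.e.}
Cooling does no harm to the mean dynamics $\dot w_a=\beta h(p_a)p_a(r_a-\bar r)$. If $a\ne1$ and $w_a=w_1$, then $\dot w_1>\dot w_a$. So $p_1\ge1/N$ at all times, and the calculation of \cite{W20} gives
\[
\frac{d\,rg}{dt}=-\beta\sum_ah(p_a)p_a^2(r_a-\bar r)^2\le-\frac{\beta h(1/N)}{N^2}\,rg^2 .
\]
The o.d.e.\ therefore has regret $O(\log T)$.

\smallskip
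\noindent\textbf{Basic estimates.}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the bandit and on the parameters of the algorithm, but never on $T$ or on the level $L$ used below. We write $\Delta X=X(t+1)-X(t)$, and $\E_t$ for expectation given the past.

The assumptions on $h$ give $g(z+s)/g(z)\to1$ as $z\to\infty$, uniformly for bounded $s$. For any $\kappa>0$ we thus have $g(z+1)\ge e^{-\kappa}g(z)$ for large $z$. Iterating this, and using monotonicity, gives the standard Potter bound
\begin{equation}\label{potter}
g(z+s)\ge c_\kappa e^{-\kappa s}g(z)\qquad(z\in\mathbb R,\ s\ge0).
\end{equation}

Let $m_a=h(p_a)p_a(1-p_a)$. From \eqref{update},
\begin{equation}\label{incr}
|\Delta w_a|\le\beta h(p_a),\qquad \E_t\Delta w_a=\beta h(p_a)p_a(r_a-\bar r),\qquad \E_t|\Delta w_a|\le2\beta m_a .
\end{equation}
Let $U_a=\log\sum_{b\ne a}e^{w_b}$, and let $x_a=w_a-U_a=\log\frac{p_a}{1-p_a}$ be the log-odds of arm $a$. We have $|\Delta U_a|\le\max_{b\ne a}|\Delta w_b|$, $|\Delta x_a|\le2\beta$ and $1-p_a\le e^{-x_a}$. Hence
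\begin{gather}
\E_t|\Delta U_a|\le2\beta\sum_{b\ne a}m_b\le2\beta g(x_a)(1-p_a),\qquad \E_t|\Delta x_a|\le4\beta(1-p_a),\label{odds}\\
\E_t\Delta e^{x_a}\le e^{x_a+2\beta}\,\E_t|\Delta x_a|\le4\beta e^{2\beta}.\label{expodds}
\end{gather}
We will combine \eqref{expodds} with Jensen's inequality, as in the two-arm analyses of \cite{B25,L26a}. We also need a standard tail bound.

\begin{lemma}\label{tail}
Let $K\ge1$, and let $X$ be adapted with $|\Delta X|\le K$ and $\E_t|\Delta X|\le-K\,\E_t\Delta X$. Then, for $L\ge0$,
\[
\Prob\Big(\sup_tX(t)-X(0)\ge L\Big)\le e^{-L/K^2}.
\]
\end{lemma}
\begin{proof}
Take $\lambda=K^{-2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_te^{\lambda\Delta X}\le1+\lambda\E_t\Delta X+\lambda^2K\,\E_t|\Delta X|\le1$. Now apply the maximal inequality to the supermartingale $e^{\lambda X}$.
\end{proof}

\noindent\textbf{Regret lower bound.}
The stochastic algorithm does far worse than its o.d.e., however slowly it is cooled.

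\begin{theorem}\label{lower}
Let $N\ge4$. There is $\beta_0>0$, depending only on $h$ and $N$, for which the following holds. Suppose that either
\begin{enumerate}
\item[(i)] $\beta\le\beta_0$ and the baseline is arbitrary (for instance $B_t=0$), or
\item[(ii)] $\beta$ is arbitrary and $b_0\le B_t\le1-b_0$ for a constant $b_0>0$.
\end{enumerate}
Then, for all $T\ge1$,
\[
\Rg(T)\ge c\,T\,e^{-C\,G(\log T)} .
\]
In particular $\Rg(T)=T^{1-o(1)}$. If $G(\infty)<\infty$, then with positive probability $p_2(t)>1/2$ for all large $t$.
\end{theorem}

Say that an arm \emph{leads} if it has the largest weight, with ties allowed. The leader's learning rate is never small. While its log-odds climb to $\log T$, the other weights move by only about $G(\log T)$. So it is enough to put the best arm that far behind a bad arm. The bad arm then keeps arm $2$ rising until time $T$. The next lemma bounds the cost of creating such a gap.

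A \emph{script} is a finite sequence of outcomes $(A_t,R_t)$, starting at time $0$. It determines the weights. We \emph{reward} arm $a$ by prescribing the outcome $(a,1)$, and \emph{punish} it by prescribing $(a,0)$. A reward moves $w_a$ up and all other weights down, and a punishment does the reverse. Since $h(p)p$ is increasing,
\begin{equation}\label{punish}
\text{if arm $2$ leads and another arm is punished, no difference $w_2-w_b$ decreases.}
\end{equation}

\begin{lemma}\label{lift}
Under the assumptions of Theorem \ref{lower}, for every $L\ge1$ there is a script of length at most $CL$ and probability at least $e^{-CL}$ after which arm $2$ leads, $x_2\le C$, and $w_3\ge w_1+L$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}, given Lemma \ref{lift}]
Write $x=x_2$ and $\nu=\delta h(1/2)/16$. Choose $\xi>0$ so that $g(\xi)\le\nu$ and
\[
|g(z')/g(z)-1|\le\nu/4\qquad\text{whenever }z\ge\xi\text{ and }|z'-z|\le2\beta .
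\]
Call a state \emph{trapped} if $x>\xi$ and $U_2-w_1>\log(4/\delta)$. In such a state $p_2>1/2$ and $p_1<\delta(1-p_2)/4$, so
\[
r_2-\bar r\ge\delta(1-p_2-p_1)-p_1\ge\tfrac\delta2(1-p_2).
\]
Then \eqref{incr} and \eqref{odds} give
\begin{equation}\label{xdrift}
\E_t\Delta x\ge\beta(1-p_2)\big(4\nu-2g(x)\big)\ge2\nu\beta(1-p_2).
\end{equation}
By the mean value theorem, $\Delta G(x)\ge g(x)(\Delta x-\frac\nu4|\Delta x|)$. Using \eqref{odds} again, in a trapped state
\begin{equation}\label{Gdrift}
\E_t\Delta G(x)\ge\nu\beta g(x)(1-p_2)\ge\tfrac\nu4\,\E_t|\Delta(U_2-w_1)| .
\end{equation}
By \eqref{odds} and \eqref{xdrift}, Lemma \ref{tail} applies to $-x$, stopped at the first untrapped state. So there is a constant $\xi'>\xi$ such that, from a trapped state with $x\ge\xi'$, the probability of leaving the trap through $x\le\xi$ is at most $1/4$.

\emph{Entering the trap.} Run the script of Lemma \ref{lift}, and extend it as follows while $x<\xi'$.
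\begin{itemize}
\item If $B_t\le1/2$, reward arm $2$. This raises $x$ by at least $\frac\beta2h(p_2)(1-p_2)\ge c$.
\item If $B_t>1/2$, punish the arm $a\neq2$ of largest weight. This raises $w_2-w_a$ by at least $\beta h(1/N)/(2N)$. Arm $a$ gives the largest term of $e^{-x}=\sum_{b\ne2}e^{w_b-w_2}$, so by \eqref{punish} $x$ again rises by at least $c$.
\end{itemize}
Arm $2$ keeps the lead, each step has probability at least $c$, and the number of steps is bounded. So with probability at least $e^{-CL}$, at a deterministic time $t_0\le CL$, we have
\[
\xi'\le x\le C,\qquad U_2-w_1\ge w_3-w_1\ge L-C .
\]
This state is trapped when $L$ is large.

\emph{Staying in the trap.} Condition on the script and let $T\ge t_0$. Let $\tau$ be the first untrapped time after $t_0$, capped at $T$. By \eqref{Gdrift}, Jensen's inequality and \eqref{expodds},
\[
\E\sum_{t_0\le t<\tau}|\Delta(U_2-w_1)|\le\frac4\nu\,\E\,G(x(\tau))\le\frac4\nu\,G\big(\log\E e^{x(\tau)}\big)\le C\big(1+G(\log T)\big).
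\]
Take $L=C'(1+G(\log T))$ with $C'$ a large constant. By Markov's inequality, the probability that $U_2-w_1\le\log(4/\delta)$ at time $\tau$ is at most $1/4$. So with conditional probability at least $1/2$ we have $p_2>1/2$, and hence $rg>\delta/2$, throughout $[t_0,T)$.

Since $t_0=o(T)$, we get $\Rg(T)\ge\frac\delta8Te^{-CL}$ for large $T$. Small $T$ are covered by reducing $c$. If $G(\infty)<\infty$, take $L=C'(1+G(\infty))$ and let $T\to\infty$.
\end{proof}

\noindent\textbf{Lifting three arms.}
It remains to prove Lemma \ref{lift}. With a common learning rate, $\sum_aw_a$ is conserved, and the regret bounds in \cite{JO26,L26a,L26b} use this. Under \eqref{update} we only have $\sum_a\Delta w_a/h(p_a)=0$. We show that this constraint is not integrable: when the relative probabilities of arms $2,3,4$ go around a suitable loop, all three weights come back higher. Producing net motion from loops in this way is a familiar idea in geometric control \cite{M02}.

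Call the arms other than $2,3,4$ \emph{idle}, and put
\[
u=w_2-w_3,\qquad v=w_2-w_4,\qquad F(\rho)=\int_0^\rho\frac{g(\rho)}{g(z)}\,dz .
\]
A loop of size $\rho$ will gain a multiple of $F(\rho)$ and lose a multiple of $1+G(\rho)$. The gain can be made to dominate, because
\begin{equation}\label{FG}
\limsup_{\rho\to\infty}\frac{F(\rho)}{1+G(\rho)}=\infty .
\end{equation}
Indeed, $F(\rho)\ge s\,g(\rho)/g(\rho-s)\to s$ for every $s>0$, so $F(\rho)\to\infty$. This proves \eqref{FG} when $G$ is bounded. If $G$ is unbounded, then $g(2z)\ge g(z)/4$ for arbitrarily large $z$, since otherwise $g(z)=O(z^{-2})$. For these $z$ we have $F(2z)\ge z/4$, whereas $G(2z)=o(z)$.

We prove case (i) here. Case (ii) follows the same loop with large steps, and is proved in the appendix.

\begin{proof}[Proof of Lemma \ref{lift}, case (i)]
\emph{Steering.} Let $S$ be a set of at least two arms containing arm $2$, and let $\mathbf y=(w_2-w_a:a\in S\setminus\{2\})$. Let $q$ be $p$ conditioned on $S$, which is a function of $\mathbf y$. Let $p_{\rm out}$ be the total probability of the arms outside $S$.

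Fix a polygonal path in $\mathbf y$-space. We claim that there are $\eta,\varepsilon,C_0>0$, depending only on $h$, $|S|$ and the path, with the following property. Suppose that $C_0\beta\le1$, and that $\mathbf y$ starts at distance $d_0\le1$ from the start of the path. Then, as long as $p_{\rm out}\le\varepsilon$, we can prescribe outcomes with $A_t\in S$ that keep $\mathbf y$ within $\max(d_0,C_0\beta)$ of a target moving along the path by $\eta\beta/2$ per step.

To prove this, note that playing $A\in S$ gives $\Delta\mathbf y=\beta(R_t-B_t)f_A(p)$, where
\[
f_A(p)=\big(h(p_2)(I_{2A}-p_2)-h(p_a)(I_{aA}-p_a)\big)_{a\in S\setminus\{2\}} .
\]
The vectors $(I_{aA}-q_a)_{a\in S}$, $A\in S$, span the zero-sum subspace of $\mathbb R^S$. The linear map $\zeta\mapsto(h(q_2)\zeta_2-h(q_a)\zeta_a)_a$ is injective on that subspace, because the coordinates of a vector in its kernel all have the same sign. So the vectors $f_A(q)$ span $\mathbf y$-space.

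We also have $\sum_Aq_Af_A(q)=0$. Hence $\max_A\langle\mathbf n,f_A(q)\rangle>0$ for every unit vector $\mathbf n$. By compactness and continuity, there are $\eta,\varepsilon\in(0,1)$ such that $\max_A\langle\mathbf n,f_A(p)\rangle\ge2\eta$ for all unit $\mathbf n$, whenever $\mathbf y$ is within distance $1$ of the path and $p_{\rm out}\le\varepsilon$.

Choose $R_t$ so that $|R_t-B_t|\ge1/2$. Then choose $A_t$ so that $\Delta\mathbf y$ has component at least $\eta\beta$ towards the target. We have $|\Delta\mathbf y|\le D\beta$ with $D=2\sqrt{|S|}$. If the distance to the target is $d\ge D^2\beta/\eta$, the new squared distance is at most
\[
d^2-2\eta\beta d+D^2\beta^2\le(d-\eta\beta/2)^2 ,
\]
so after the target moves the distance is at most $d$. Otherwise the new distance is at most $C_0\beta$, where $C_0=D^2/\eta+D+\eta$. This proves the claim.

\emph{The loop.} Take $S=\{2,3,4\}$, so that $\mathbf y=(u,v)$. Define
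\[
\omega=\frac{s_3\,du+s_4\,dv}{s_2+s_3+s_4},\qquad s_a=\frac1{h(q_a)},\qquad q\propto(1,e^{-u},e^{-v}).
\]
For $u,v\ge0$, \eqref{potter} shows that $s_2,s_3,s_4$ are within constant factors of $1,\,1/g(u),\,1/g(v)$ respectively. These constants depend only on $h$. Integrate $\omega$ around the triangle
\[
(0,0)\to(0,\rho)\to(\rho,\rho)\to(0,0).
\]
On the first side the coefficient of $dv$ is at least $1-Cg(v)$, which contributes at least $\rho-CG(\rho)$. On the second side the coefficient of $du$ is at least $s_3/(3s_4)$, which contributes at least $cF(\rho)$. The third side contributes at least $-\rho$. By \eqref{FG} we can fix $\rho>1$, depending only on $h$, with
\[
\oint\omega\ge cF(\rho)-CG(\rho)\ge3 .
\]

\emph{One lap.} Steer once around the triangle, with the target starting and ending at its point $(1,1)$. For $\beta\le1$ this takes at most $C_*/\beta$ steps, where $C_*$ depends only on $h$. At each step,
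\[
\frac{\Delta w_2}{h(p_2)}+\frac{\Delta w_2-\Delta u}{h(p_3)}+\frac{\Delta w_2-\Delta v}{h(p_4)}=\beta(R_t-B_t)\,p_{\rm out}.
\]
Solve for $\Delta w_2$ and sum over the lap. We have $\sum|\Delta\mathbf y|\le DC_*$ and $p_a=(1-p_{\rm out})q_a$. So, after reducing $\varepsilon$ independently of $\beta$, the gain in $w_2$ is within $1/2$ of $\sum_t\omega_{\mathbf y(t)}(\Delta\mathbf y)$.

This sum tends to $\oint\omega$, uniformly over laps, as $\beta$ and the tracking error tend to $0$. For a form with Lipschitz coefficients this follows by summation by parts. It extends to continuous coefficients by uniform approximation, since the lengths of the paths are bounded. So $w_2$ gains at least $2$ per lap once $\beta$ and the tracking error are small.

An idle weight moves by at most $\beta\varepsilon$ per step. Taking $\varepsilon\le1/C_*$, it moves by at most $1$ per lap.

\emph{Many laps.} Choose $H\ge3$ with $Ne^{2C_*+1-H}\le\varepsilon$. First let $S$ be the set of all arms, so that $p_{\rm out}=0$. Steer along a segment from the origin to the point where $u=v=1$ and $w_2-w_a=H$ for all idle $a$. Then switch to $S=\{2,3,4\}$ and run $\lceil L\rceil$ laps.

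The tracking error does not accumulate, and stays below a multiple of $\beta$ that depends only on $h$ and $N$. Choose $\beta_0$ so that this error is at most $1/2$, and so that it and $\beta$ are small enough for the one-lap estimate.

Suppose that a lap starts with $w_2-w_a\ge H-1$ for all idle $a$. No weight moves by more than $C_*$ during the lap, so $p_{\rm out}\le\varepsilon$ throughout. Each of these differences therefore grows by at least $1$. By induction this holds for every lap.

At the end, $u,v\in[\frac12,\frac32]$ and $w_2-w_a\ge H-1+L$ for all idle $a$. So arm $2$ leads, $x_2\le u\le\frac32$, and $w_3\ge w_1+L$. For fixed $\beta$ there are at most $CL$ steps, and each prescribed outcome has probability at least $c$.
\end{proof}

\noindent\hrulefill

\noindent\textbf{A matching upper bound.}
The exponent in Theorem \ref{lower} has the right order. The proof uses a Lyapunov function in place of the missing conservation law. It is a weighted sum of the $w_a$, with the leader's term slowed to the speed of the others.

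\begin{theorem}\label{upper}
For every $N\ge2$, every $\beta>0$ and every baseline,
\[
\Rg(T)\le C\,T\,e^{-c\,G(\log T)} .
\]
If $G(\infty)=\infty$, then almost surely $p_1(t)\to1$ and $\sum_{t<T}rg(t)\sim\beta^{-1}\log T$.
\end{theorem}

\begin{proof}
Let $\ell$ be a leading arm, and let $\ell'$ have the largest weight among the rest. Put $p'=p_{\ell'}$ and $\mu=h(p')p'$. Since $p'\le e^{-x_\ell}\le N^2p'$, \eqref{potter} gives
\begin{equation}\label{lead}
h(p')\le g(x_\ell)\le g(x_\ell-2\beta)\le Ch(p').
\end{equation}

\emph{The Lyapunov function.} Set
\[
K=\max\Big\{\frac1{g(2\beta)},\frac{8N^2}{\delta h(1/N)}\Big\},\qquad\gamma(z)=\min\{1,Kg(z)\},
\]
\[
Y_a=U_a+\int_0^{x_a}\gamma(z)\,dz,\qquad V=\sum_{a=1}^NM^aY_a ,
\]
where $M\ge K$ is chosen below. We have $Y_a=w_a$ whenever $x_a\le2\beta$. So $V(0)=0$, and for $a\ne\ell$ we have $\Delta Y_a=\Delta w_a$ and $\E_t|\Delta Y_a|\le2\beta\mu$. For the leader, \eqref{odds} and \eqref{lead} give
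\[
\E_t|\Delta Y_\ell|\le\E_t|\Delta U_\ell|+Kg(x_\ell-2\beta)\,\E_t|\Delta x_\ell|\le C\mu .
\]
Thus $V$ has bounded increments and $\E_t|\Delta V|\le C\mu$.

Since $\gamma$ is nonincreasing, $\Delta Y_\ell\le\gamma(x_\ell)\Delta w_\ell+(1-\gamma(x_\ell))\Delta U_\ell$. Put $\phi_a=\gamma(x_a)h(p_a)$. Using $r_a-\bar r=\sum_bp_b(r_a-r_b)$, we obtain
\begin{equation}\label{pairs}
\E_t\Delta V\le\beta\sum_{a<b}p_ap_b(r_a-r_b)(M^a\phi_a-M^b\phi_b)+2\beta NM^\ell\mu\,\mathbf 1\{\gamma(x_\ell)<1\}.
\end{equation}
By \eqref{lead} there are constants $c_1,C_1$, independent of $M$, with
\[
c_1h(\min\{p_a,p'\})\le\phi_a\le C_1h(p')\qquad\text{for all }a .
\]
Take $M\ge2C_1/c_1$. The pair $a<b$ with $\{a,b\}=\{\ell,\ell'\}$ then contributes at most $-2\Lambda$ to \eqref{pairs}, where
\[
\Lambda=\frac{\beta\delta}{4N}M^b\phi_b\,p'\ge\frac{\beta\delta c_1}{4N}\,\mu .
\]
If $\gamma(x_\ell)<1$, then $M^b\phi_b\ge M^\ell Kh(1/N)h(p')$. For $b=\ell$ this follows from $\gamma(x_\ell)=Kg(x_\ell)$, and for $b=\ell'$ it follows from $M^b\ge KM^\ell$. By the choice of $K$, the last term of \eqref{pairs} is therefore at most $\Lambda$.

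Any other pair $a<b$ contributes a positive amount only if $\phi_a>M\phi_b$. This forces $p_b<p'$ and $h(p_b)/h(p')<C_1/(c_1M)$. Then \eqref{potter} with $\kappa=1/N$ gives $p_b\le CM^{-N}p'$. The contribution is at most $\beta M^{N-1}\phi_ap_b\le C\mu/M$, with $C$ independent of $M$. So we can fix $M$ and $c_2>0$ such that
\begin{equation}\label{Vdrift}
\E_t\Delta V\le-2c_2\mu .
\end{equation}

\emph{Low weights move little.} Let $\theta=M/\sum_{a\ge2}M^a$ and
\[
J(t)=\sum_{s<t}\sum_a|\Delta w_a(s)|\,\mathbf 1\{w_a(s)\le w_1(s)-H\}.
\]
Suppose that $w_a\le w_1-H$. If $p_1\le1/2$, then $m_a/m_1\le2e^{-H}$. If $p_1>1/2$, then $m_a/m_1\le2h(e^{-H})/h(1/2)$. Both bounds vanish as $H\to\infty$, so we can fix $H>0$ with $\E_t\Delta J\le\theta\beta\delta m_1/2$. On the other hand, $\E_t\Delta w_1\ge\beta\delta m_1$.

Lemma \ref{tail} now applies to $J-\theta w_1$. By \eqref{Vdrift} it also applies to $V+c_2\sum_{s<t}\mu(s)$. So for $L\ge0$ the event
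\[
\mathcal E_L=\Big\{V(t)+c_2\sum_{s<t}\mu(s)\le L\ \text{ and }\ J(t)\le L+\theta w_1(t)\ \text{ for all }t\Big\}
\]
has probability at least $1-2e^{-cL}$.

On $\mathcal E_L$ we have $w_1\ge-L/\theta$ at all times. Given $a$ and $t$, let $s\le t$ be the last time with $w_a(s)>w_1(s)-H$; time $0$ is one such time. Then
\[
w_a(t)\ge w_a(s)-\beta-J(t)\ge-C(1+L)-\theta w_1(t).
\]
The definition of $Y_a$ gives $Y_1\ge w_1-x_1^+$ and $Y_a\ge\min_bw_b+G(x_a^+)$, where $z^+=\max(z,0)$. Substitute these bounds into $V$. The terms in $w_1$ cancel by the choice of $\theta$. So on $\mathcal E_L$, for all $t$,
\begin{equation}\label{key}
\sum_{a\ge2}G\big(x_a(t)^+\big)+c_2\sum_{s<t}\mu(s)\le C_2(1+L)+Mx_1(t)^+ .
\end{equation}
At most one arm has positive log-odds. Hence \eqref{key} also gives
\begin{equation}\label{depth}
G\big(x_a(t)^+\big)\le C_2(1+L)\qquad\text{for all }a\ge2\text{ and all }t .
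\end{equation}

\emph{Expected regret.} By concavity, $G(\frac12\log T)\ge\frac12G(\log T)$. If $G(\frac12\log T)\le2C_2$, the claimed bound follows from $\Rg(T)\le T$. Otherwise define $L>0$ by $C_2(1+L)=\frac12G(\frac12\log T)$.

On $\mathcal E_L$, \eqref{depth} keeps the log-odds of every suboptimal arm below $\frac12\log T$. So at each time either $p_1\ge1-T^{-1/2}$ or $p'\ge T^{-1/2}/(2N)$. In the second case $\mu\ge cT^{-2/3}$, by \eqref{potter}. Therefore $rg\le T^{-1/2}+CT^{2/3}\mu$ on $\mathcal E_L$.

Now use \eqref{key} at time $T$. By \eqref{expodds} and Jensen's inequality, $\E\,x_1(T)^+\le\log(2+CT)$. We obtain
\[
\Rg(T)\le CT^{2/3}\log T+2Te^{-cL}\le C\,Te^{-cG(\log T)},
\]
where the last step uses $G(\log T)=o(\log T)$.

\emph{Pathwise regret.} Let $G(\infty)=\infty$. Almost surely $\mathcal E_L$ holds for some $L$, and then by \eqref{depth} the log-odds of the suboptimal arms are bounded above. Fix $z>0$. At the times when $x_1\le z$, the quantity $\mu$ is bounded away from zero, while \eqref{key} bounds $\sum_{s<t}\mu(s)$. So there are only finitely many such times, and $x_1\to\infty$.

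Let $Q_t=\sum_{s<t}rg(s)$, and note that $\delta(1-p_1)\le rg\le1-p_1$. By \eqref{incr}, the martingale part of each $w_a$ has predictable variation at most $CQ_t$. A square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere \cite[Chapter 12]{Wil91}. So these martingale parts are $o(Q_t)+O(1)$.

Since $p_1\to1$, the drift of $w_1$ is $(\beta+o(1))rg$, and the other drifts are $o(rg)$. Hence $x_1(t)=(\beta+o(1))Q_t+O(1)$. It follows that $Q_t\to\infty$ and
\[
Q_{t+1}-Q_t=e^{-(\beta+o(1))Q_t}.
\]
The increments of $e^{\beta'Q_t}$ therefore tend to $0$ if $0<\beta'<\beta$, and to $\infty$ if $\beta'>\beta$. This gives $Q_t\sim\beta^{-1}\log t$.
\end{proof}

\noindent\hrulefill

\noindent\textbf{Discussion on Cooling.}
Under the assumptions of Theorem \ref{lower}, the algorithm converges almost surely to the best arm exactly when $\int_0^1h(p)\,dp/p=\infty$. The two theorems give the following orders.
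\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c}
$h(p)$ & $\Rg(T)$ & $p_1\to1$ a.s.\\\hline
$1/\log(e-\log p)$ & $T^{1-\Theta(1/\log\log T)}$ & yes\\
$(1-\log p)^{-\epsilon}$, $0<\epsilon<1$ & $T\exp(-\Theta((\log T)^{1-\epsilon}))$ & yes\\
$(1-\log p)^{-1}$ & $T/(\log T)^{\Theta(1)}$ & yes\\
$(1-\log p)^{-\epsilon}$, $\epsilon>1$ & $\Theta(T)$ & no
\end{tabular}
\end{center}
So the prediction of global convergence in \cite{W20} is correct, and its rate is the fastest power of $1/(1-\log p)$ for which convergence holds. The predicted regret bounds hold along almost every path and fail in expectation.

With the cooling in the first row, SAMBA has regret $O(\log T\log\log T)$ \cite[Theorem 2]{DW20}. In SAMBA the cooled rate multiplies the whole change in a small probability. In soft-max a small probability moves mainly through the leader's weight, which is not cooled.

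The closest earlier results for soft-max concern constant rates. Mei et al.\ \cite{Mei24} prove almost sure convergence for every constant rate when the means are distinct. Our proof of Theorem \ref{upper} shares their use of the submartingale $w_1$, and the weights $M^a$ resemble their induction from the worst arm to the best. Baudry et al.\ \cite{B25} show that regret can be polynomial when the rate exceeds a threshold. In a diffusion model, Lattimore \cite{L26a} obtains linear regret at a given horizon, again for a rate that is too large, using a number of arms that grows with the horizon. There, as in our trap, bad arms drive a suboptimal arm upwards. Those obstructions disappear for a small enough constant rate, which gives logarithmic regret \cite{JO26}. Theorem \ref{lower} holds on each fixed instance, and reducing $\beta$ does not remove it.

Some cases remain open. With two arms, $x_1$ moves at the effective rate $\beta(h(p_1)+h(p_2))$, which is bounded away from zero, so our mechanism is absent. With three arms we have only a weaker bound, in case (ii). Run the first stroke of the appendix from $w=0$, with arm $1$ in place of arm $4$, until $w_3\ge w_1+L$. This takes $O(L)$ steps, each of probability at least $ce^{-L}$. The proof of Theorem \ref{lower} then gives $\Rg(T)\ge cT\exp(-CG(\log T)^2)$, which is still $T^{1-o(1)}$ for the rate in \cite{W20}. We do not know whether Theorem \ref{lower} holds for large $\beta$ when $B_t=0$, and we have not identified the constants in the exponents. Finally, a rate shared by all arms, such as the schedule $\alpha\sim1/\log t$ also proposed in \cite{W20}, conserves $\sum_aw_a$ and is not covered by our lower bound.

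\subsubsection*{Appendix.}

\begin{proof}[Proof of Lemma \ref{lift}, case (ii)]
Now $b_0\le|R_t-B_t|\le1$ for both rewards and punishments. Let $y=w_3-w_4=v-u$. Each step changes a difference of weights by at most $2\beta$. The size $\rho$ of the loop is large and is fixed at the end. Until then, no constant depends on $\rho$.

From $w=0$, reward arm $2$ until $u>3\beta$. This takes finitely many steps and keeps the other weights equal. Then reward arm $3$ once, and let $c_0\in(0,2\beta]$ be the resulting value of $y$. The state is now \emph{ready}, meaning that
\[
\text{arm $2$ leads},\qquad|y|\le2\beta,\qquad u\le\rho+9\beta,\qquad w_3-w_a\ge c_0\ \text{ for all idle }a .
\]
We describe a lap from one ready state to another, in two strokes.

\smallskip
\emph{First stroke. While $y<\rho$, reward arm $3$ if $u>3\beta$, and otherwise punish arm $4$.}

Both moves raise $w_3$ and lower $w_4$. They also raise $z_a:=w_3-w_a$ for idle $a$, since $h(p)p$ is increasing. So all weights other than $w_2$ stay at most $w_3+2\beta$. Arm $2$ therefore keeps the lead: by \eqref{punish} at a punishment, and because $u>3\beta$ at a reward.

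At a reward, $1-p_3\ge1/2$, $p_4\le e^{-y}$ and $h(p_4)\le Ch(p_3)$. So $|\Delta w_4|\le Ce^{-y}\Delta w_3$. At a punishment, $p_3\ge e^{-3\beta}/N$, so $\Delta w_3\ge c$, while $|\Delta w_4|\le\beta g(y)$. In both cases \eqref{potter} gives $|\Delta w_4|\le Cg(y)\Delta y$. Summing over the stroke,
\begin{equation}\label{loss}
w_4\text{ falls by at most }C(1+G(\rho)).
\end{equation}

An idle weight rises only at a punishment. There $\Delta w_a\le e^{-z_a}\Delta w_3$ and $\Delta z_a\ge(1-e^{-c_0})\Delta w_3$. So its total rise is at most $C\sum e^{-z_a}\Delta z_a\le C$.

Each reward lowers $u$ by at least $c$ and raises $y$ by at most $Cg(u)$. So the initial run of rewards raises $y$ by at most $C(1+G(\rho))=o(\rho)$. For large $\rho$, we thus reach $u\le3\beta$ before the stroke ends, and $u\le5\beta$ from then on. The stroke ends with $y\in[\rho,\rho+2\beta]$ and $v\in[\rho,\rho+7\beta]$.

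\smallskip
\emph{Second stroke. While $y>0$, reward arm $4$ if $v>\rho+5\beta$, and otherwise punish arm $3$.}

Both moves raise $w_4$ and lower $w_3$, so $y$ decreases. A punishment raises $u$ and $v$. A reward lowers $v$ but leaves $v>\rho+3\beta>y$. So $u\ge0$ and $v\in[\rho,\rho+7\beta]$ throughout.

Consider the first $n$ steps of the stroke. Suppose that before each of them no idle weight has risen by more than $1$ in this stroke. By \eqref{loss} and $v\ge\rho$, every idle arm then satisfies
\[
w_2-w_a\ge\rho-C(1+G(\rho))\ge\rho/2 ,
\]
and so arm $2$ leads. Each punishment raises $v$ by at least $\beta b_0(h(1/N)/N-e^{-\rho})\ge c$, so at most $C$ punishments occur in a row. Each reward raises $w_4$ by at least $cg(\rho)$, because $e^{-\rho-7\beta}/N\le p_4\le1/2$. Hence, over these $n$ steps,
\begin{equation}\label{gain}
w_4\text{ rises by at least }c(n-C)g(\rho).
\end{equation}

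The fall in $y$ is at least this large, and is at most $\rho+4\beta$. So $n\le C\rho/g(\rho)$. An idle weight has therefore risen by at most $\beta ne^{-\rho/2}$, which is below $1$ for large $\rho$ by \eqref{potter}. By induction on $n$, the supposition holds for the whole stroke.

We also need a lower bound on the length $n$ of the stroke. While $y>0$ we have $p_4\le p_3\le e^{-u}$ and $u\ge\rho-y$. So each step lowers $y$ by at most $2\beta g(\rho-y)$. By \eqref{potter}, each step therefore raises $\int_0^{\rho-y}dz/g(z)$ by at most $C$. As $\rho-y$ passes from at most $0$ to at least $\rho$, we get $n\ge c\int_0^\rho dz/g(z)$. By \eqref{gain}, $w_4$ rises by at least $cF(\rho)-C$.

\smallskip
\emph{Many laps.} The lap ends with arm $2$ leading, $|y|\le2\beta$ and $u=v-y\le\rho+9\beta$. Combining the two strokes, for every idle $a$ the difference $w_3-w_a$ has grown by at least
\[
cF(\rho)-C(1+G(\rho)).
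\]
By \eqref{FG} we can fix a large $\rho$ for which this is at least $1$. The final state is then ready again.

With $\rho$ fixed, $u$ and $v$ are bounded during a lap, so $p_3$ and $p_4$ are bounded below. Each step thus has probability bounded below, and moves $y$ by an amount bounded below. So a lap has bounded length. Running $\lceil L\rceil$ laps gives the required script, since $x_2\le u\le\rho+9\beta$ at its end.
\end{proof}

\end{document}
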